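# A Hardy–Ramanujan Law for Hierarchical Verification of Gaussian ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of geometric robustness verification on random networks, including the constant in the exponent. Our networks have Gaussian weights, zero biases, fixed depth, and widths proportional to the input dimension $n$. For every $\ell_p$ norm with $1<p\le\infty$, GeoCert and LayerCert-Basic solve $\exp((1.2548\ldots+o(1))(N|f(x)|)^{2/3})$ convex programs with high probability. Here $N$ is the number of hidden neurons and $f(x)$ is the normalized output. Pruning and warm starts based on $k$-neuron relaxations with $k=o(\sqrt n)$ do not lower this exponent. For $k=o(n^{1/3})$ we also find the optimal exponent among all layer-ordered branch-and-bound proofs: it is obtained by removing half of the last hidden layer from $N$. With one hidden layer, the best possible improvement is therefore to raise LayerCert's count to the power $2^{-2/3}$.

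## 1. Introduction

A classifier is robust at an input if no small perturbation changes its decision. For a ReLU network $f:\mathbb R^n\to\mathbb R$ that classifies by sign, exact verification asks for

$$\epsilon^*:=\min\{r\ge0 : f(x+v)=0\text{ for some }v\in rB\},\tag{1}$$

where $B$ is an $\ell_p$ ball centered at the origin.

Geometric methods solve Problem (1) by visiting activation regions in order of distance. GeoCert (Jordan et al., 2019) moves between neighboring regions. LayerCert (Lim et al., 2020) arranges the regions in a hierarchy with one level per layer. Its basic form needs no more convex programs than GeoCert, barring ties, and its full form uses convex relaxations to discard parts of the hierarchy. This comparison leaves open how many programs either method needs and how much a better hierarchical method could save.

We answer both questions for Gaussian networks with zero biases, fixed depth $L$ and widths proportional to $n$, for $1<p\le\infty$:

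1. *An asymptotic formula.* The logarithm of the number of regions within distance $\epsilon^*$ is asymptotic to $c_*(N|f(x)|)^{2/3}$. The constant $c_*$ comes from partitions of an integer into distinct squares. It depends on neither $p$ nor $L$.
2. *A matching lower bound for the LayerCert framework.* Interval pruning, CROWN warm starts, and recursive restrictions that treat $o(\sqrt n)$ neurons jointly do not lower this exponent.
3. *The optimal improvement.* With relaxations of $o(n^{1/3})$ neurons, the best layer-ordered proof has $N-n_L/2$ in place of $N$, where $n_L$ is the last hidden width. A small change to LayerCert attains this. No branching order does better than $n_L/2$ in place of $N$.

The lower bounds use no complexity assumption. They concern these classes of methods, and do not say that Problem (1) is hard for every algorithm.

**Notation.** Unmarked norms are Euclidean and logarithms are natural. We write $u_S$ for the restriction of a vector to $S$, and $\mathbf 1_S$ for an indicator vector. We use $Z$ for a standard Gaussian variable or vector. An event holds *with high probability* if its probability tends to one, and $o_P$ refers to convergence in probability.

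## 2. Related work

Serra et al. (2018) bound the worst-case number of regions, and Hanin & Rolnick (2019) bound its expectation. These bounds have the input dimension in the exponent. Zhu et al. (2020) compute upper bounds inside a ball, and Özkan & Hirsch (2026) obtain the expected measure of the region boundaries in fixed dimension. We know of no earlier asymptotic formula for the typical number of regions within the robustness radius in high dimension.

Daniely & Schacham (2020) and Bartlett et al. (2021) show that random networks have nearby adversarial examples, the latter by proving local near-linearity. De Palma et al. (2021) study how the distance scales in $\ell_p$ norms. The exponent $2/3$ for the *number of neurons* that a perturbation can flip appears in Allen-Zhu et al. (2019). Our task is to determine which *sets* of neurons can be flipped together.

Salman et al. (2019) study the limits of single-neuron relaxations, including experiments on random networks. Singh et al. (2019) and Anderson et al. (2020) give stronger relaxations, and Mao et al. (2024) construct networks on which layerwise multi-neuron relaxations are incomplete. Soltanalian (2026) proves, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, that exact verification remains hard for noisy copies of worst-case networks. We instead determine how much branching is needed on a typical network.

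Several of our tools are borrowed. The partition asymptotics go back to Hardy & Ramanujan (1918) and, for distinct parts, Roth & Szekeres (1954). We use a product measure as in Fristedt (1993). The sign symmetrization in Lemma A.1 appears in Hanin & Nica (2020) and Bartlett et al. (2021), and part (b) of that lemma is a one-sided Dvoretzky estimate in the spirit of Klartag & Vershynin (2007). Lemma A.4 is an $\ell_p$ version of the dual certificate of Candès & Tao (2005). Bounding the number of solutions that one leaf can cover is a standard approach to branch-and-bound lower bounds (see Dey et al., 2023).

## 3. Local Structure of Gaussian ReLU Networks

### 3.1. The Model

Fix $L\ge1$ and $p\in(1,\infty]$, and let $1/p+1/q=1$. The hidden widths satisfy $n_l/n\to\alpha_l\in(0,\infty)$ as $n\to\infty$, and $N:=n_1+\dots+n_L$. The network is

$$z^1:=W^1x,\qquad z^{l+1}:=W^{l+1}\operatorname{relu}(z^l),\qquad f:=z^{L+1}\in\mathbb R.$$

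All weights are independent centered Gaussians, with variance $1/n$ in $W^1$ and $2/n_l$ in $W^{l+1}$. The input $x$ is deterministic with $\|x\|=\sqrt n$. By homogeneity, these scales affect none of the counts below. They make $f(x)$ converge in law to $Z$. We scale the ball as

$$B:=\{v:\|v\|_p\le n^{1/2-1/q}/\gamma_q\},\qquad \gamma_q:=(\mathbb E|Z|^q)^{1/q}.$$

With this choice, $\epsilon^*=|f(x)|+o_P(1)$ (Lemma A.6).

We fix $\rho\in(0,1]$ and consider verification of the open ball of radius $\rho\epsilon^*$. Solving Problem (1) corresponds to $\rho=1$.

### 3.2. Regions and Thresholds

**Definition 3.1.** (Patterns and regions) A *full pattern* assigns a sign $A_i\in\{-1,1\}$ to each hidden neuron $i$. Its *region* consists of the inputs at which $A_iz_i\ge0$ for all $i$. An *assignment* gives signs to a subset of the hidden neurons. An *$l$-layer pattern* is an assignment to exactly the first $l$ layers.

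Let $x'$ be a base point at which no pre-activation vanishes. We treat the output as an extra neuron $o$, and put

$$A_i:=\operatorname{sign}z_i(x'),\qquad \theta_i:=|z_i(x')|,\qquad y_i(v):=A_iz_i(x'+v),\qquad e_i(v):=\max(-y_i(v),0).$$

We call $\theta_i$ the *threshold* of neuron $i$. Let $D^l$ be the diagonal 0–1 matrix of the active neurons in layer $l$, and let $\Sigma^l$ be the diagonal matrix of signs. Since $\operatorname{relu}(z^l)=D^lz^l+e^l$, we have the exact identity

$$y=\theta+Gv+Ke.\tag{2}$$

The blocks of $G$ and $K$ are

$$G^l=\Sigma^lW^lD^{l-1}\cdots D^1W^1,\qquad K^{l,j}=\Sigma^lW^lD^{l-1}\cdots D^{j+1}W^{j+1}\quad(j<l),$$

and $K^{l,j}=0$ for $j\ge l$. By induction over the layers, $y(v)$ is the only solution of (2) with $e=\max(-y,0)$. The base point is $x$ unless we say otherwise.

## 4. Counting the Regions That Geometric Methods Explore

### 4.1. Prior Work: GeoCert and LayerCert

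Both methods call a subroutine `decision_bound`, which finds the nearest zero of $f$ in one region by convex programming. They process regions in order of distance (Jordan et al., 2019; Lim et al., 2020, Theorem 4.1). Thus GeoCert with the distance priority and LayerCert-Basic call `decision_bound` on every region that meets the open ball, and only on regions that meet the closed ball. They solve $O(N)$ further programs per region meeting the closed ball.

### 4.2. Our Result – A Partition Law

Let $\mathcal R$ be the number of full patterns whose regions meet $x+\rho\epsilon^*B$. Define

$$\eta:=(1-2^{-1/2})\,\zeta(3/2),\qquad c_*:=\tfrac32\eta^{2/3}=1.2548\ldots,\qquad \Phi(M):=c_*\big(M\rho|f(x)|\big)^{2/3}.$$

**Theorem 4.1.** (Complexity of GeoCert and LayerCert-Basic) *In the model of Section 3.1,*

$$\log\mathcal R=\Phi(N)+o_P(n^{2/3}).$$

*The same formula holds for the logarithm of the number of convex programs solved by LayerCert-Basic, or by GeoCert with the distance priority.*

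The proofs of all theorems are in the appendix. The main step shows that a set $F$ of neurons can be flipped, with no other sign changing, within any fixed radius slightly larger than $\|\theta_F\|$. For $p\ge2$ it cannot be flipped within a noticeably smaller radius. For $p<2$ we prove this converse around each of $\exp(o(n^{2/3}))$ auxiliary base points, which account for the large coordinates of the perturbation.

The $j$-th smallest threshold is about $j\sqrt{\pi/2}/N$. Counting regions is therefore like counting sets of distinct squares with bounded sum.

## 5. Limits of the LayerCert Framework

The full framework adds `contains_db`, which prunes partial patterns, and `restriction`, which confines the search to a convex set. To cover many implementations at once, we grant the verifier a strong relaxation.

For an assignment $\pi$, let the *cell* $X_\pi$ consist of the $v$ in the interior of $\rho\epsilon^*B$ for which $x+v$ weakly satisfies the signs in $\pi$. Let $h(v):=\operatorname{relu}(z^L(x+v))$. Let $a(v)$ list $v$ and all activations of layers $1,\dots,L-1$. With $\beta:=\operatorname{sign}(f(x))(W^{L+1})^\top$, the signed output is $y_o(v)=\beta^\top h(v)$.

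**Definition 5.1.** ($k$-neuron relaxation) A vector $\hat h\in\mathbb R^{n_L}$ is *$k$-consistent* at $v\in X_\pi$ if, for every set $S$ of at most $k$ neurons of layer $L$,

$$(a(v),\hat h_S)\in\operatorname{conv}\{(a(w),h(w)_S):w\in X_\pi\}.$$

The assignment $\pi$ *$k$-clears* $v$ if $\beta^\top\hat h>0$ for every such $\hat h$.

A $k$-consistent vector satisfies every convex constraint that is valid on the cell and involves at most $k$ last-layer activations, together with any earlier variables. Hence a point certified by interval arithmetic, CROWN (Zhang et al., 2018), or the triangle relaxation is 1-cleared. This remains true with exact intermediate bounds, or with bounds computed over a larger ball. Joint relaxations of $k$ neurons (Singh et al., 2019) certify only $k$-cleared points.

**Pruning and warm starts.** Call a run *$k$-justified* if each point of the open ball either lies in a region passed to `decision_bound`, or is $k$-cleared by an $l$-layer pattern with $0\le l<L$. This describes the LayerCert framework whenever its two subroutines rest on the relaxations above. It includes the recursive restrictions in Algorithm 4 of Lim et al. (2020).

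**Theorem 5.2.** (Lower bound for the framework) *In the model of Section 3.1, let $k=o(\sqrt n)$. Every $k$-justified run makes at least $\exp(\Phi(N)-o_P(n^{2/3}))$ calls to* `decision_bound`.

**Branching within a layer.** A more flexible method can stop partway through a layer and choose its splits adaptively.

**Definition 5.3.** (Proof trees) A *$k$-proof* is a binary tree in which each internal node splits on the sign of a hidden neuron, and each leaf $\pi$ $k$-clears all of $X_\pi$. It is *layer-ordered* if a neuron is split only after all earlier layers have been assigned. Let $T_k$ and $T_k^{\rm ord}$ be the least numbers of leaves of a $k$-proof and a layer-ordered $k$-proof.

Splitting on neurons whose signs are already implied changes the size by a factor of at most $N+1$, which does not affect our bounds.

**Theorem 5.4.** (Optimal hierarchical verification) *In the model of Section 3.1, let $1\le k=o(n^{1/3})$. Then*

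$$\log T_k^{\rm ord}=\Phi(N-n_L/2)+o_P(n^{2/3}),\qquad \log T_k\ge\Phi(n_L/2)-o_P(n^{2/3}).$$

The first exponent is attained by an algorithm. Run LayerCert-Basic, but omit from the hierarchy the last-layer neurons with $\beta_i\ge0$. On each resulting region $y_o$ is convex, by the familiar principle behind input-convex networks (Amos et al., 2017). So `decision_bound` remains a convex program when its constraint $f=0$ is replaced by $y_o\le0$.

For equal widths, the optimum is $\mathcal R^{(1-1/(2L))^{2/3}+o_P(1)}$. The power is about $0.63$ for $L=1$, $0.83$ for $L=2$, and $0.93$ for $L=5$. When $L=1$, every tree is layer-ordered.

**Larger groups.** The next result shows that the condition $k=o(n^{1/3})$ is of the right order.

**Theorem 5.5.** (Trade-off for larger relaxations) *In the model of Section 3.1, suppose $k/n^{1/3}\to\infty$ and $k=o(\sqrt n)$. For each $\xi>0$ there are $c,C>0$ such that, for large $n$, the following hold with probability at least $1-\xi$:*

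1. $\log T_k\ge c\,n/k$.
2. *If $L=1$, $p\ge2$ and $\rho<1$, then* $\log T_k\le C(n/k)\log(k^3/n)=o(n^{2/3})$.

## 6. Conclusion

On Gaussian networks of fixed depth and proportional widths, the hierarchy, pruning and warm starts of LayerCert leave the leading exponent of GeoCert intact. Omitting half of the last layer lowers it, and this is optimal among layer-ordered proofs with relaxations of $o(n^{1/3})$ neurons.

For $L\ge2$ and unrestricted branching order, we determine the order $n^{2/3}$ of the exponent but not its constant. Our results do not cover $p=1$, trained networks, the Lipschitz priority of GeoCert, input splitting, or semidefinite relaxations.

## A. Lemmas on Gaussian Networks

Fix $\delta\in(0,1/10)$ and $r>0$, and let $n$ be large. Constants $c,C>0$ may depend on all fixed parameters. Put $m:=\lceil n^{2/3}\log n\rceil$ and

$$B[t]:=\{v\in B:\|v\|\le t\},\qquad \lambda_t(u):=\max_{v\in B[t]}u^\top v.$$

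The function $\lambda_t$ is a norm with $\lambda_t(u)\le t\|u\|$. For $p<2$ let $H':=n^{1/6-1/(4q)}$. For $p\ge2$ let $H':=2$. In that case $B[H']=B$, since Hölder's inequality gives $\|v\|\le1/\gamma_q\le2$ on $B$.

### A.1. Probabilistic Estimates

**Lemma A.1.** *There is a constant $H$ such that, for each deterministic base point, the following holds with probability at least $1-\exp(-n^{2/3})$. For all unit vectors $\mu,\nu$ with at most $2m$ nonzero entries:*

- (a) $|\mu^\top K\nu|\le\delta$ and $\|G^\top\mu\|\le2$;
- (b) $\lambda_H(G^\top\mu)\ge1-\delta$;
- (c) $\lambda_{H'}(G^\top\mu)\le1+\delta$.

*Here a zero pre-activation, if one occurs, is given an independent random sign.*

*Proof.* We first make the signs independent of the weights. Let $E^1,\dots,E^{L+1}$ be independent uniform diagonal sign matrices and let $E^0=I$. The weights $\tilde W^l=E^lW^lE^{l-1}$ have the same law as $W$. The pre-activation of layer $l$ under $\tilde W$ is $E^l$ times a vector determined by $W,E^1,\dots,E^{l-1}$. So the sign pattern $A$ of $\tilde W$ is uniform and independent of $W$.

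The matrices $G,K$ built from $(\tilde W,A)$ differ from those built from $(W,A)$ only in the signs of rows of $G$ and of rows and columns of $K$. Such changes preserve (a)–(c). We may thus fix $A$ independently of $W$. Outside probability $e^{-cn}$, the active fraction of each hidden layer is within any prescribed constant of $1/2$.

Fix $\mu,\nu$, and define

$$g^{L+1}:=\Sigma^{L+1}\mu^{L+1},\qquad g^l:=\Sigma^l\mu^l+D^l(W^{l+1})^\top g^{l+1}.$$

Then $G^\top\mu=(W^1)^\top g^1$ and $(K^\top\mu)^l=(W^{l+1})^\top g^{l+1}$. Given $g^{l+1}$, the last vector has independent Gaussian entries of variance $2\|g^{l+1}\|^2/n_l$. For any fixed $\delta'>0$, Gaussian and chi-squared tail bounds give, outside probability $e^{-cn}$,

$$\big|\|g^l\|^2-\|\mu^l\|^2-\|g^{l+1}\|^2\big|\le\delta',\qquad |(\nu^l)^\top(K^\top\mu)^l|\le\delta'\qquad(l\le L).$$

Hence $|\mu^\top K\nu|\le L\delta'$ and $|\|g^1\|^2-1|\le L\delta'$. Given $g^1$, we can write $G^\top\mu=\|g^1\|Z/\sqrt n$ with $Z\in\mathbb R^n$. Its norm is at most $3/2$ outside probability $e^{-cn}$.

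For (b), $L^p$–$L^q$ duality and truncation give a bounded function $\psi$ with $\gamma_q\|\psi(Z_1)\|_{L^p}<1$ and $\mathbb EZ_1\psi(Z_1)>1-\delta/4$. Let $H:=\sup|\psi|$ and $v_j:=\psi(Z_j)/\sqrt n$. Outside probability $e^{-cn}$ we have $v\in B[H]$ and $v^\top Z/\sqrt n\ge1-\delta/4$.

For (c), Jensen's inequality gives

$$\mathbb E\lambda_{H'}(Z/\sqrt n)\le n^{-1/q}\,\mathbb E\|Z\|_q/\gamma_q\le1.$$

This function of $Z$ is $H'/\sqrt n$-Lipschitz. It therefore exceeds $1+\delta/4$ with probability at most $\exp(-cn/H'^2)\le\exp(-n^{2/3+c'})$, for some $c'>0$.

Take nets of small constant mesh on the unit spheres of all coordinate subspaces of dimension $2m$. There are $\exp(O(m\log n))$ pairs of net points, so a union bound applies. The usual net bounds for seminorms and bilinear forms give (a) and (c). By (a), $\mu\mapsto\lambda_H(G^\top\mu)$ is $2H$-Lipschitz on each subspace, which gives (b). ∎

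For a set $I$ of hidden neurons, define

$$Q(I,r):=\#\{F\subseteq I:\|\theta_F\|\le r\}.$$

**Lemma A.2.** *Let the base point $x'$ and the set $I$ be deterministic, with $\|x'\|/\sqrt n\to1$ and $|I|/n\to\alpha>0$. With probability at least $1-\exp(-cn^{2/3})$, no pre-activation vanishes, at most $Cn^{2/3}$ hidden thresholds are at most $n^{-1/3}$, and*

$$\big|\log Q(I,r)-c_*(|I|r)^{2/3}\big|\le\delta n^{2/3}.$$

*Proof.* Given the earlier layers, the entries of $z^l$ are independent centered Gaussians. Their variances are $\sigma_1^2=\|x'\|^2/n$ and $\sigma_{l+1}^2=2\|\operatorname{relu}(z^l)\|^2/n_l$. Outside probability $e^{-cn}$, all $\sigma_l$ are within any prescribed constant of 1. On this event, almost surely no pre-activation vanishes.

Fix a bounded integrable $\varphi\ge0$ and $\delta'>0$. Dominated convergence for the conditional means and Bernstein's inequality in each layer give

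$$\Big|n^{-2/3}\sum_{i\in I}\varphi(n^{1/3}\theta_i)-\alpha\sqrt{2/\pi}\int_0^\infty\varphi\Big|\le\delta'\tag{3}$$

outside probability $\exp(-cn^{2/3})$. Applying this to all hidden neurons with $\varphi=\mathbf 1_{[0,1]}$ bounds the number of small thresholds.

For $b>0$, let $Y_b:=\prod_{i\in I}(1+\exp(-bn^{2/3}\theta_i^2))$. Expanding the logarithm shows

$$\sqrt{2/\pi}\int_0^\infty\log(1+e^{-bu^2})\,du=\frac1{\sqrt{2b}}\sum_{j\ge1}\frac{(-1)^{j-1}}{j^{3/2}}=\frac{\eta}{\sqrt{2b}}.$$

By (3), $n^{-2/3}\log Y_b$ is within $\delta'$ of $\alpha\eta/\sqrt{2b}$. Choose $b$ with $\alpha\eta(2b)^{-3/2}=r^2$. Then

$$br^2+\alpha\eta/\sqrt{2b}=c_*(\alpha r)^{2/3},$$

and the upper bound follows from $Q(I,r)\le Y_b\exp(bn^{2/3}r^2)$.

For the lower bound, take $b'>b$ and put $r'^2:=\alpha\eta(2b')^{-3/2}<r^2$. Draw $F\subseteq I$ with probability $\exp(-b'n^{2/3}\|\theta_F\|^2)/Y_{b'}$. The events $i\in F$ are independent. Apply (3) to $u^2/(1+e^{b'u^2})$ and $u^4/(1+e^{b'u^2})$. The first integral is obtained by differentiating the one above. We find that $\|\theta_F\|^2$ has mean within $\delta'$ of $r'^2$ and variance $O(n^{-2/3})$.

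For small $\delta'$, Chebyshev's inequality puts at least half the mass on sets with $2r'^2-r^2\le\|\theta_F\|^2\le r^2$. Therefore

$$Q(I,r)\ge\tfrac12Y_{b'}\exp\big(b'n^{2/3}(2r'^2-r^2)\big).$$

Choose $b'$ close to $b$, and then $\delta'$ small. ∎

Call a base point *good* if it satisfies Lemma A.1 and the first two conclusions of Lemma A.2. Let $P_0$ be the set of hidden neurons with $\theta_i\le n^{-1/3}$. At a good point, every set $F$ of hidden neurons satisfies

$$|P_0\cup F|\le Cn^{2/3}+n^{2/3}\|\theta_F\|^2.\tag{4}$$

In particular, this size is $o(m)$ when $\|\theta_F\|=O(1)$.

### A.2. Which Sets Can Be Flipped

**Lemma A.3.** *At a good base point, let $v\in rB[H']$, and let $F$ be the set of hidden neurons with $y_i(v)\le0$. Then $\|\theta_F\|$, $\|e_F(v)\|$ and $|y_o(v)-\theta_o|$ are all at most $(1+3\delta)r$.*

*Proof.* Let $F'$ consist of the first $\min(m,|F|)$ members of $F$ in layer order. Since $K$ is block triangular, (2) gives

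$$\theta_{F'}+e_{F'}=-(Gv)_{F'}-K_{F',F'}\,e_{F'}.$$

By Lemma A.1(a) and (c), the right side has norm at most $(1+\delta)r+\delta\|e_{F'}\|$. Both vectors on the left are nonnegative, so

$$\|\theta_{F'}+e_{F'}\|\le\frac{1+\delta}{1-\delta}\,r\le(1+3\delta)r.$$

By (4), $|F'|<m$, and hence $F'=F$. The output row of (2) now gives $|y_o-\theta_o|\le(1+\delta)r+\delta\|e_F\|\le(1+3\delta)r$. ∎

**Lemma A.4.** *At a good base point, let $P$ be a set of at most $m$ neurons, and let $\Delta\in\mathbb R^P$ satisfy $\|\Delta\|\le(1-\delta)t$. There is $v\in tB$ with*

$$(Gv)_P=\Delta,\qquad |(Gv)_j|\le2Ht/\sqrt m\quad(j\notin P).$$

*For $t=O(1)$, the last bound is $o(n^{-1/3})$.*

*Proof.* Given any $\mu$, sort its entries outside $P$ by decreasing absolute value and cut them into blocks $J_1,J_2,\dots$ of size $m$, the last possibly smaller. Then $\sum_{j\ge2}\|\mu_{J_j}\|\le\|\mu_{P^c}\|_1/\sqrt m$. Apply Lemma A.1(b) on $P\cup J_1$ and (a) on the other blocks to get

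$$\lambda_H(G^\top\mu)\ge(1-\delta)\|\mu_P\|-2H\|\mu_{P^c}\|_1/\sqrt m.$$

Thus the support function of the compact convex set

$$G(tB[H])+\{w:w_P=0,\ \|w\|_\infty\le2Ht/\sqrt m\}$$

at $\mu$ is at least $(1-\delta)t\|\mu_P\|\ge\mu_P^\top\Delta$. By separation, the set contains $\Delta$ extended by zeros. ∎

**Lemma A.5.** (Witnesses) *Suppose $x$ is good, and let $F$ be a set of hidden neurons with $\|\theta_F\|\le(1-3\delta)r$. There is $v_F\in(1-\delta)rB$ such that, for some $0<\tau\le1/n$,*

$$y_i(v_F)=\begin{cases}-\tau&i\in F,\\ \theta_i&i\in P_0\setminus F,\\ \theta_i+o(n^{-1/3})&\text{otherwise,}\end{cases}$$

*uniformly in $F$ and $i$. In particular, $x+v_F$ lies in exactly one region, whose pattern differs from that of $x$ exactly on $F$.*

*Proof.* Let $P=P_0\cup F$, which has size $o(m)$ by (4). Put $e=\tau\mathbf 1_F$, prescribe $y_P$ as displayed, and let $\Delta=y_P-\theta_P-(Ke)_P$. For sufficiently small $\tau$ we have $\|\Delta\|\le(1-\delta)^2r$ and $\|Ke\|_\infty\le1/n$.

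Apply Lemma A.4 with $t=(1-\delta)r$. The vector $\theta+Gv_F+Ke$ then has the displayed form. Its hidden entries outside $P$ are positive, because their thresholds exceed $n^{-1/3}$. Its negative part on the hidden neurons is therefore $e$, so it equals $y(v_F)$. ∎

### A.3. Covering the Ball

**Lemma A.6.** *There is a deterministic set $\mathcal C$ of $\exp(o(n^{2/3}))$ vectors, each of norm $o(\sqrt n)$, such that $rB\subseteq\mathcal C+rB[H']$. With high probability all points $x+u$ with $u\in\mathcal C$ are good. Moreover, $\epsilon^*=|f(x)|+o_P(1)$.*

*Proof.* For $p\ge2$ take $\mathcal C=\{0\}$. For $p<2$, put $s:=\lceil n^{2/3}/\log^2n\rceil$. Let $\mathcal C$ consist of the vectors of $rB$ that have at most $s$ nonzero entries, all multiples of $1/n$. Then $\log|\mathcal C|=O(s\log n)$, and $\|u\|\le\|u\|_p=o(\sqrt n)$ on $\mathcal C$.

Given $v\in rB$, form $u\in\mathcal C$ by keeping its $s$ largest entries and rounding them toward zero. Then $v-u\in rB$. The discarded entries have absolute value at most $s^{-1/p}\|v\|_p$, so

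$$\|v-u\|\le\sqrt s/n+s^{1/2-1/p}\|v\|_p\le C(n/s)^{1/2-1/q}\le rH'.$$

This proves the covering. Goodness follows from Lemmas A.1 and A.2 by a union bound.

We next show that $\max_{u\in\mathcal C}|f(x+u)-f(x)|=o_P(1)$, which is trivial for $p\ge2$. Condition on the hidden weights, whose operator norms are bounded with high probability. The differences form a centered Gaussian process that vanishes at $u=0$. Its increments have standard deviation at most $C\|u-u'\|/\sqrt n$. By the Sudakov–Fernique inequality, the expected maximum is at most

$$Cn^{-1/2}\,\mathbb E\max_{u\in\mathcal C}Z^\top u\le C(s/n)^{1/q}\,\mathbb E\|Z\|_\infty=o(1).$$

Lemma A.3 at the points $x+u$ now gives $|f(x+v)-f(x)|\le(1+3\delta)r+o_P(1)$ throughout $rB$. Using a finite grid of radii, and the fact that $|f(x)|$ is bounded in probability, we get $\epsilon^*\ge|f(x)|-o_P(1)$.

Conversely, apply Lemma A.4 at $x$ with $P=P_0\cup\{o\}$ and $\Delta=-\theta_o\mathbf 1_{\{o\}}$. No hidden sign changes, and the output becomes zero. So $\epsilon^*\le|f(x)|/(1-\delta)$ with high probability, and $\delta$ is arbitrary. ∎

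## B. Proofs of the Theorems

We make two reductions throughout.

First, outside an event of arbitrarily small probability, $|f(x)|$ lies in a fixed compact subset of $(0,\infty)$. Our estimates hold simultaneously on any fixed finite grid of radii. By Lemma A.6, it suffices to prove upper bounds at a grid radius $r>\rho\epsilon^*$ and lower bounds at a grid radius $r<\rho\epsilon^*$, each close to $\rho|f(x)|$, with $\theta_o$ bounded. For sharp constants we then let $\delta$ and the mesh tend to zero.

Second, we apply Lemma A.2 to sets defined from $\beta$. Each is one of two sets determined by $W^{L+1}$, according to the sign of $f(x)$. Since $W^{L+1}$ is independent of the hidden thresholds, we condition on it and apply the lemma to both sets.

### B.1. Counting Proof

*Proof of Theorem 4.1.* Suppose a region meets $x+u+rB[H']$, where $u\in\mathcal C$. By Lemma A.3, its pattern differs from that of $x+u$ on a set whose thresholds at $x+u$ have norm at most $(1+3\delta)r$. Apply Lemma A.2 at every such base point and sum over $\mathcal C$. With high probability, the patterns whose regions meet $x+rB$ have at most

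$$\exp\Big(c_*\big((1+3\delta)r|I|\big)^{2/3}+2\delta n^{2/3}\Big)\tag{5}$$

distinct restrictions to a given set $I$ as in Lemma A.2. Taking $I$ to be all hidden neurons gives the upper bound.

For the same $I$, Lemma A.5 gives $Q(I,(1-3\delta)r)$ distinct regions meeting $x+rB$. Lemma A.2 gives the lower bound, which holds for the open ball as well. The statement about convex programs follows from Section 4.1. ∎

### B.2. A Lemma on Relaxations

Let $r<\rho\epsilon^*$ and $k\le\sqrt n$, and put

$$d_k:=\frac{\delta r}{2\sqrt k},\qquad I_\delta:=\{i\text{ in layer }L:\beta_i\le-\delta/\sqrt n\},\qquad I_\delta(t):=\{i\in I_\delta:\theta_i\le t\}.$$

The ratio $|I_\delta|/n_L$ converges in probability to a constant $1/2-O(\delta)$. Given the earlier layers, the last-layer thresholds are independent. Binomial concentration therefore gives, for deterministic $t=O(1)$ with $nt\to\infty$,

$$|I_\delta(t)|\ge cnt\quad\text{with high probability}.\tag{6}$$

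**Lemma B.1.** *Suppose $x$ is good. If an assignment $\pi$ $k$-clears a witness $v_F\in X_\pi$, then it leaves at most $C_0\sqrt{kn}$ neurons of $I_\delta(d_k/2)$ unassigned. The constant $C_0$ is independent of $\pi$ and $F$.*

*Proof.* Let $U$ be the set of these unassigned neurons. For $i\in U$, Lemma A.5 gives $|y_i(v_F)|\le3d_k/4$, because $d_k\ge cn^{-1/4}$. Define

$$\hat h_i:=h_i(v_F)+\tfrac12\big(d_k-|y_i(v_F)|\big)\quad(i\in U),\qquad \hat h_i:=h_i(v_F)\quad(i\notin U).$$

We show that $\hat h$ is $k$-consistent. Let $|S|\le k$. Apply Lemma A.4 with

$$P=P_0\cup F\cup(S\cap U),\qquad \Delta=d_k\mathbf 1_{S\cap U},\qquad t=\delta r.$$

This is allowed because $|P|\le m$ and $\|\Delta\|\le\delta r/2$. We obtain $w\in\delta rB$.

Adding $\pm Gw$ to $y(v_F)$ changes nothing on $P\setminus(S\cap U)$, and the hidden entries outside $P$ stay positive. Thus $e$ is unchanged in all layers before $L$. By (2), $y(v_F\pm w)=y(v_F)\pm Gw$ on the hidden neurons. Only signs in $S\cap U$ can change, and both points lie in $rB$. Hence $v_F\pm w\in X_\pi$.

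The average of $a(v_F+w)$ and $a(v_F-w)$ is $a(v_F)$. The same holds for $h_i$ when $i\in S\setminus U$. For $i\in S\cap U$, the average is $\hat h_i$, because

$$\tfrac12\big(\operatorname{relu}(z+d)+\operatorname{relu}(z-d)\big)=\operatorname{relu}(z)+\tfrac12(d-|z|)\qquad(|z|\le d).$$

This proves consistency. Since $\pi$ $k$-clears $v_F$,

$$0<\beta^\top\hat h\le\theta_o+o(1)-|U|\,\frac{\delta}{\sqrt n}\,\frac{d_k}{8}.$$

The bound on $|U|$ follows. ∎

### B.3. Main Proofs

*Proof of Theorem 5.2.* By (6), $|I_\delta(d_k/2)|\ge cn/\sqrt k$. This exceeds $C_0\sqrt{kn}$ for large $n$, since $k=o(\sqrt n)$. By Lemma B.1, an assignment that $k$-clears a witness must assign a last-layer neuron.

No $l$-layer pattern with $l<L$ does so. A $k$-justified run must therefore call `decision_bound` on the region of every witness. These regions were counted in the proof of Theorem 4.1. ∎

*Proof of Theorem 5.4.* For the upper bound, let $I$ consist of layers $1,\dots,L-1$ and the last-layer neurons with $\beta_i<0$. Then $|I|=N-n_L/2+o_P(n)$. Split on these neurons in layer order, stopping at empty cells.

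At a nonempty leaf, a $k$-consistent vector has $\hat h_i=h_i(v)$ for assigned neurons. For the others it has $\hat h_i\ge h_i(v)$, by convexity of the ReLU. Their weights $\beta_i$ are nonnegative, so $\beta^\top\hat h\ge y_o(v)>0$. The tree is therefore a $k$-proof.

Its nonempty leaves are bounded by (5), and including empty leaves costs a factor of at most $N+1$. The same estimate, with a factor $O(N)$, bounds the number of programs in the modified LayerCert algorithm.

For the lower bound on $T_k$, take $I=I_\delta$. For the lower bound on $T_k^{\rm ord}$, add all earlier layers to $I$. Consider the $Q(I,(1-3\delta)r)$ witnesses $v_F$ with $F\subseteq I$. Each belongs to the cell of some leaf.

Fix a leaf that contains a witness. As in the previous proof, it assigns a last-layer neuron. If the tree is layer-ordered, it therefore assigns all earlier layers. So in both cases, the sets $F$ of the witnesses in this leaf can differ only on unassigned neurons of $I_\delta$.

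By Lemma B.1, at most $C_0\sqrt{kn}$ of those neurons have threshold at most $d_k/2$. Each $F$ has at most $4r^2/d_k^2=O(k)$ members with larger threshold. The leaf thus contains at most

$$2^{C_0\sqrt{kn}}\,n^{O(k)}=\exp(o(n^{2/3}))$$

witnesses, where we used $k=o(n^{1/3})$. Divide $Q(I,(1-3\delta)r)$ by this number and apply Lemma A.2. Letting $\delta\to0$ gives both lower bounds. ∎

*Proof of Theorem 5.5.* For part 1, let $t=C_1\sqrt{k/n}$ and $I=I_\delta(t)$. By (6), a large constant $C_1$ ensures $|I|\ge2C_0\sqrt{kn}$. Since $k=o(\sqrt n)$, we have $t\le d_k/2$ for large $n$.

Put $j:=\lfloor r^2/(4t^2)\rfloor$. This is of order $n/k$, and it is $o(|I|)$ because $k^3/n\to\infty$. Every $j$-element set $F\subseteq I$ has $\|\theta_F\|\le r/2$, and so has a witness. A leaf containing such a witness leaves at most $|I|/2$ neurons of $I$ unassigned. It therefore contains at most

$$\binom{\lfloor|I|/2\rfloor}{j}\le2^{-j}\binom{|I|}{j}$$

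of these witnesses. Hence $T_k\ge2^j$.

For part 2, choose $\delta$ small and a grid radius $r>\rho\epsilon^*$ with $(1+3\delta)r\le(1+\rho)\theta_o/2$. Since $p\ge2$, Lemma A.3 applies on all of $rB$. There $y_o\ge(1-\rho)\theta_o/2$, and the hidden part of $e$ has norm at most $2r$.

Let $t=c_1\sqrt{k/n}$, and let $U$ be the set of hidden neurons with $\theta_i\le t$. The output weights are independent of the thresholds. So with high probability $|U|\le Cnt$ and $\|\beta_U\|^2\le Ct$, with $C$ independent of $c_1$. Split on all neurons outside $U$, stopping at empty cells.

Let $\hat h$ be $k$-consistent at a point $v$ of a leaf, and put $\hat e:=\hat h-D^1z^1(x+v)$. Outside $U$ we have $\hat e_i=e_i(v)$. For $|S|\le k$, the vector $\hat e_S$ is a convex combination of vectors $e_S(w)$, so $\|\hat e_S\|\le2r$. Partitioning $U$ into such sets gives $\|\hat e_U\|\le2r\lceil|U|/k\rceil^{1/2}$. Consequently,

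$$\beta^\top\hat h\ge y_o(v)-4r\|\beta_U\|\lceil|U|/k\rceil^{1/2}\ge\tfrac12(1-\rho)\theta_o-Cc_1r.$$

This is positive for a small constant $c_1$, so the tree is a $k$-proof.

Each nonempty leaf is determined by a set $F$ of flipped neurons outside $U$, with $\|\theta_F\|\le2r$. For $b:=t^{-2}\log(k^3/n)$, the number of such sets is at most

$$\exp\Big(4br^2+\sum_{i\notin U}e^{-b\theta_i^2}\Big),$$

where the sum runs over hidden neurons. The expectation of the sum is at most

$$Cn\int_t^\infty e^{-bu^2}\,du\le Cnt\cdot\frac n{k^3}=o(n/k).$$

Markov's inequality, together with the factor $N+1$ for empty leaves, gives $\log T_k\le C(n/k)\log(k^3/n)$. ∎
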